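\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\alsh}{\textsc{Assort-MNL(BZ)}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\journal{}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bound for Assortment Optimization by Noisy Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal revenue over a large collection of assortments can be located by binary search, with a randomized similarity search answering each comparison. Tulabandhula, Sinha and Karra showed that the error probability of their Bayesian version of this method decays exponentially, even though some answers are wrong. Their proof adapts that of Burnashev and Zigangirov and works through six configurations of the optimum and the queried threshold. We prove the same bound for the same algorithm without distinguishing configurations. Give each revenue bin a sign according to its side of the threshold. The posterior-weighted sum of the signs has mean zero, and the signs are uncorrelated because at most one of them is random. These two facts reduce the case analysis to a one-line identity.
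\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In assortment optimization, a seller chooses which items to display so as to maximize expected revenue. Under the multinomial logit (MNL) model, one maximum inner product search (MIPS) decides whether a given revenue is attainable. \citet{tsk} use this fact to optimize over arbitrary collections of assortments by binary search. Fast MIPS solvers sometimes fail, so their algorithm \alsh{} follows \citet{bz}: it keeps a posterior distribution over revenue bins and queries a random endpoint of the median bin. Their main result (Theorem~3.1 there) bounds the probability of missing the optimal revenue by more than $\epsilon$ after $T$ rounds by
\begin{equation}\label{eq:W}
\frac{p_1-\epsilon}{\epsilon}\,W^T,
\qquad\text{where}\quad
W=\frac{P_e}{2\alpha}+\frac{1-P_e}{2(1-\alpha)}.
\end{equation}
Here $p_1$ is the largest price, $P_e$ bounds the failure probability of the solver, and $\alpha$ is the update parameter.

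The substance of the result is that the posterior odds against the correct bin shrink in expectation by the factor $W$ in every round. The existing proof, adapted from \citet{bz} and \citet{cn}, computes the change in the odds for three positions of the correct bin and two choices of threshold. It then introduces an auxiliary family of functions, uses their monotonicity in two variables, and makes a separate estimate for each position. The longest estimate concerns the position in which the correct bin is itself the median bin.

We keep the odds as a potential, and we finish with Markov's inequality. Both ideas are due to \citet{bz}. It is also known that the drift of such a potential is governed by the posterior mass that disagrees with the truth on the query; see \citet{nowak} and, for a short explicit formula, \citet{dt}. Those two works study other query rules and do not give \eqref{eq:W}. What we add is a way to average over the random threshold without asking where the correct bin lies:
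\begin{itemize}
\item We prove \eqref{eq:W}, with the same constants and parameter range, from a single identity for the signs of the bins, namely \eqref{eq:key} below. We have not seen this argument in earlier analyses.
\item The proof uses only a bound on the conditional probability of a wrong answer. It therefore covers the one-sided errors of MIPS and the two-sided errors of the classical setting together (see Table~\ref{tab:summary}).
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Work & Query rule & Errors & Factor\\
\midrule
\citet{bz} & BZ & two-sided, fixed rate & $W$\\
\citet{nowak}, Theorem 3 & fair-coin variant & two-sided, bounded rate & $(1+W)/2$\\
\citet{tsk} & BZ & one-sided, bounded rate & $W$\\
This note & BZ & two-sided, bounded rate & $W$\\
\bottomrule
\end{tabular}
\caption{Factor by which the error bound decreases per round when searching for a threshold. BZ is the randomized rule in Algorithm~\ref{alg:bz}.}
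\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:conclude} closes with two observations. Further literature is discussed in \ref{app:related}. The complete proof, which relies on no cited result, is in \ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We recall from \citet{tsk} (a) the optimization problem, and (b) the noisy comparison through which the algorithm accesses it.

\subsection{Assortment Planning}

There are $n$ items, with prices $p_1\ge\dots\ge p_n\ge0$ and MNL weights $v_1,\dots,v_n\ge0$. The largest price $p_1$ and the no-purchase weight $v_0$ are positive. Let $\cS$ be any nonempty collection of feasible subsets of $\{1,\dots,n\}$. The revenue of an assortment and the optimal revenue are
\[
R(S)=\frac{\sum_{l\in S}p_lv_l}{v_0+\sum_{l\in S}v_l},
\qquad
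\theta^*=\max_{S\in\cS}R(S)\in[0,p_1).
\]

\subsection{Comparisons via Maximum Inner Product Search}\label{subsec:mips}

For any threshold $K$, clearing the denominator gives
\[
R(S)\ge K
\iff
\sum_{l\in S}v_l(p_l-K)\ge v_0K .
\]
The sum is an inner product of a vector that depends only on $S$ with one that depends only on $K$, so maximizing it over $\cS$ is a MIPS problem. Every maximizer $\tilde S$ satisfies
\begin{equation}\label{eq:compare}
R(\tilde S)\ge K\iff\theta^*\ge K .
\end{equation}
As in the original theorem, the solver returns a member of $\cS$ which, for each $K$, is a maximizer with probability at least $1-P_e$. Every round uses an independent copy of the solver. Hence, conditionally on the earlier rounds and on the current threshold, \eqref{eq:compare} fails with probability at most $P_e$.

\section{Noisy Binary Search for Assortment Planning}\label{sec:main}

\subsection{The Algorithm: \alsh}

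Let $m=p_1/\epsilon$ be a positive integer, and divide $[0,p_1)$ into the bins $I_i=[\epsilon(i-1),\epsilon i)$ for $1\le i\le m$. The posterior spreads mass $a_i$ uniformly over $I_i$. Algorithm~\ref{alg:bz} is the procedure of \citet{tsk}, written with signs: $\sigma_i$ is the answer that would be correct if $\theta^*$ were in $I_i$.

\begin{algorithm}[ht]
\caption{\alsh}\label{alg:bz}
\begin{algorithmic}[1]
\REQUIRE Tolerance $\epsilon$, number of rounds $T$, $\alpha\in(0,\frac12)$, and $\beta=1-\alpha$.
\STATE Set $a_i=1/m$ for all $i$, and start with any $\hat S\in\cS$.
\FOR{$j=1,\dots,T$}
\STATE Find the index $u$ with $\sum_{i<u}a_i\le\frac12<\sum_{i\le u}a_i$, and put
\[
\tau_1=\sum_{i\ge u}a_i-\sum_{i<u}a_i\ge0,
\qquad
\tau_2=\sum_{i\le u}a_i-\sum_{i>u}a_i>0 .
\]
\STATE Take $k=u-1$ with probability $Q=\tau_2/(\tau_1+\tau_2)$, and $k=u$ otherwise.
\STATE Put $\sigma_i=+1$ for $i>k$, and $\sigma_i=-1$ for $i\le k$.
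\STATE Run the solver at $K=\epsilon k$ to get $\tilde S$. If $R(\tilde S)>K$, set $\hat S=\tilde S$.
\STATE Put $Y=+1$ if $R(\tilde S)\ge K$, and $Y=-1$ otherwise.
\STATE Multiply each $a_i$ by $\beta$ if $\sigma_i=Y$, and by $\alpha$ if not. Rescale to sum to $1$.
\ENDFOR
\STATE Let $\theta_T$ be the median of the posterior.
\RETURN $\hat S$ and $\hat\theta_T=\max\{\theta_T,R(\hat S)\}$.
\end{algorithmic}
\end{algorithm}

We have made explicit two conventions on which the original proof also relies. First, thresholds are bin endpoints $\epsilon k$; the original pseudocode prints them divided by $p_1$. Second, the initial assortment, which is $\{1\}$ there, is feasible. The second convention has no effect on $\theta_T$.

\subsection{Error Analysis}

The theorem applies both to the posterior median and to the returned estimate.

\begin{theorem}[\citealp{tsk}]\label{thm:main}
Let $0<\alpha<\frac12$ and $0\le P_e\le\alpha$. For every $T\ge0$, Algorithm~\ref{alg:bz} satisfies
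\[
\Prob\bigl(|\hat\theta_T-\theta^*|>\epsilon\bigr)
\le
\Prob\bigl(|\theta_T-\theta^*|>\epsilon\bigr)
\le
\frac{p_1-\epsilon}{\epsilon}
\left(\frac{P_e}{2\alpha}+\frac{1-P_e}{2(1-\alpha)}\right)^{T}.
\]
\end{theorem}

\noindent\textit{Proof outline:} Let $I_s$ contain $\theta^*$, and write the odds against this bin as $\sum_{i\ne s}a_i/a_s$. Given the threshold, a round multiplies the $i$th term by at most $W+(1-W)\sigma_i\sigma_s$ on average. The choice of $Q$ gives $\sum_ia_i\E[\sigma_i]=0$. Distinct signs are uncorrelated, since only $\sigma_u$ can be random. Therefore
\begin{equation}\label{eq:key}
\sum_{i\ne s}a_i\,\E[\sigma_i\sigma_s]
=\E[\sigma_s]\sum_{i\ne s}a_i\,\E[\sigma_i]
=-a_s\bigl(\E[\sigma_s]\bigr)^2\le0 .
\end{equation}
So the expected odds shrink by the factor $W$, and Markov's inequality finishes the proof. Each step is written out in \ref{app:proofs}.\qed

\medskip
The iteration count of \citet[Lemma~3.6]{tsk} follows by the same substitution as in their paper.

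\begin{corollary}\label{cor:rounds}
Suppose that $m\ge2$ and $P_e\le P_{\max}$, where $0<P_{\max}<\frac14$. With $\alpha=\sqrt{P_{\max}}$, the error probability is at most $\gamma\in(0,1)$ whenever
\[
T\ge\log_{1/2+\sqrt{P_{\max}}}\frac{\gamma\epsilon}{p_1-\epsilon}.
\]
\end{corollary}

\section{Concluding Remarks}\label{sec:conclude}

The proof uses two properties of the query rule: given the past, the signs are pairwise uncorrelated, and their posterior-weighted sum has mean zero. Independent fair signs would have both properties, but a comparison cannot ask about an arbitrary set of bins. The rule of Burnashev and Zigangirov achieves both with comparisons alone, by randomizing a single sign. This explains why it attains the factor $W$ that fully random questions would give.

The assortment model enters the analysis of the posterior only through the conditional error bound of Section~\ref{subsec:mips}. The bound on $\theta_T$ thus holds for any comparison oracle with that property, even if its errors are two-sided and their rate depends on the threshold and the history.

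\appendix

\section{Additional Related Work}\label{app:related}

\noindent\textit{Noisy Binary Search}: \citet{dlu} and \citet{gp} obtain query complexities with optimal leading constants by multiplicative weights. Their algorithms choose queries differently and include a further stage that selects among candidates, so their analyses do not give Theorem~\ref{thm:main}.

\medskip
\noindent\textit{Feedback Coding}: Querying the posterior median goes back to \citet{horstein}. \citet{leg} and \citet{sf} simplify the analysis of such schemes by adding random cyclic shifts, which changes the queries. \citet{njw} give another analysis of the Burnashev--Zigangirov rule for variable-length coding, and \citet{yavas} is a recent contribution to that line. These last two works bound an expected stopping time, whereas Theorem~\ref{thm:main} concerns a fixed number of rounds.

\medskip
\noindent\textit{Random Coding}: Comparing the truth with one rival at a time is the classical route to the union--Bhattacharyya bound for pairwise independent random codewords \citep{gallager}. Inequality \eqref{eq:rival} below is a one-round form of that calculation. For a random code, each $\E[\sigma_i\sigma_s]$ with $i\ne s$ vanishes. For a random threshold these terms can equal $1$, and \eqref{eq:key} shows that their weighted sum is still nonpositive.

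\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_s$ be the bin that contains $\theta^*$. All weights stay positive. Let $M_j$ be the value of $\sum_{i\ne s}a_i/a_s$ after $j$ rounds, so that $M_0=m-1$. Since $\alpha+\beta=1$ and $P_e\le\alpha<\beta$,
\[
2W-1=(1-P_e)\frac{\alpha}{\beta}+P_e\frac{\beta}{\alpha}
\le\beta\,\frac{\alpha}{\beta}+\alpha\,\frac{\beta}{\alpha}=1 .
\]
In particular $W\le1$. Write $\E_j$ for expectation given the first $j$ rounds, and let $a$ and $a'$ be the weights before and after round $j+1$.

\medskip
\noindent\textit{Averaging over the answer.}
We have $\sigma_s=+1$ exactly when $\theta^*\ge\epsilon k$. By Section~\ref{subsec:mips}, given the past and $k$, the event $Y\ne\sigma_s$ has probability at most $P_e$. The update leaves $a_i/a_s$ unchanged if $\sigma_i=\sigma_s$. Otherwise it multiplies this ratio by $\alpha/\beta$ when $Y=\sigma_s$ and by $\beta/\alpha$ when $Y\ne\sigma_s$, hence by at most $2W-1$ on average. In one formula,
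\begin{equation}\label{eq:rival}
\E_j\!\left[\frac{a_i'}{a_s'}\,\middle|\,k\right]
\le\frac{a_i}{a_s}\bigl(W+(1-W)\,\sigma_i\sigma_s\bigr).
\end{equation}

\noindent\textit{Averaging over the threshold.}
Put $\mu_i=\E_j[\sigma_i]$. The sum $\sum_ia_i\sigma_i$ equals $\tau_1$ when $k=u-1$ and $-\tau_2$ when $k=u$, so
\[
\sum_ia_i\mu_i=Q\tau_1-(1-Q)\tau_2=0 .
\]
Every sign other than $\sigma_u$ is the same for both values of $k$. Thus, for $i\ne s$, at least one of $\sigma_i$ and $\sigma_s$ is determined by the past, and $\E_j[\sigma_i\sigma_s]=\mu_i\mu_s$. Averaging \eqref{eq:rival} over $k$ and summing over $i\ne s$ gives
\[
\E_j[M_{j+1}]
\le WM_j+(1-W)\frac{\mu_s}{a_s}\sum_{i\ne s}a_i\mu_i
=WM_j-(1-W)\mu_s^2
\le WM_j .
\]

\noindent\textit{Conclusion.}
By induction, $\E[M_T]\le(m-1)W^T$. If $M_T<1$, then $I_s$ carries more than half of the final posterior, so it contains $\theta_T$ as well as $\theta^*$. By Markov's inequality,
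\[
\Prob\bigl(|\theta_T-\theta^*|>\epsilon\bigr)
\le\Prob(M_T\ge1)
\le(m-1)W^T
=\frac{p_1-\epsilon}{\epsilon}\,W^T .
\]
Finally, $R(\hat S)\le\theta^*$, so $\hat\theta_T=\max\{\theta_T,R(\hat S)\}$ lies between $\theta_T$ and $\theta^*$. Hence $|\hat\theta_T-\theta^*|\le|\theta_T-\theta^*|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
The solver fails with probability at most $P_{\max}=\alpha^2\le\alpha$, so Theorem~\ref{thm:main} applies with $\alpha^2$ in place of $P_e$. Then $W=\frac{\alpha}{2}+\frac{1+\alpha}{2}=\frac12+\sqrt{P_{\max}}<1$, and the condition on $T$ is equivalent to $(m-1)W^T\le\gamma$.
\end{proof}

\end{document}
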